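# The number of harmonics needed in harmonic model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic model predictive control (HMPC) adds one sinusoid, whose frequency is fixed offline, to the artificial reference of MPC for tracking. This paper asks how many fixed frequencies are needed to approximate the domain of attraction that all frequencies would provide together. We consider controllable linear systems with $n$ states and bounded, symmetric polytopic constraints, which are imposed on the sum of the amplitudes of the reference. For every $K\ge n$, we prove that there are $K$ frequencies whose feasibility region, dilated by $1+14n^{3/2}/K$, contains the region of every finite set of frequencies. This bound does not depend on the poles, the sample time, the prediction horizon, or the number of inputs and constraints. The order $n^{3/2}/K$ is optimal in the worst case, even with a single input, when $n$ is large and $K$ is at most a fixed power of $n$. We also show that the worst-case factor is finite if and only if $K\ge\lceil n/2\rceil$. The frequencies follow from an explicit rule applied to a weighting of the constraints, whose existence we prove by a fixed-point argument.

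## I. Introduction

Model predictive control (MPC) relies on an optimization problem that must remain feasible as the state and the set-point change. MPC for tracking [2] achieves this by letting the prediction end at any admissible steady state, called the *artificial reference*. If the horizon is short, few states can be brought to rest in time, and the domain of attraction is small. A periodic artificial reference [3] relaxes this requirement, but the size of the problem then grows with the period.

HMPC, introduced in [4] and developed by Krupa, Limon and Alamo in [1], uses a steady state plus one sinusoid. The constraints are imposed on its amplitude, which leads to a second order cone program whose size does not depend on the period. The frequency must be chosen offline, and [1, Section VI] offers guidelines based on the Bode plot. Later work provides a dedicated solver [5] and an extension to sinusoidal references [6]; see the survey [7]. All these formulations use a single frequency. To our knowledge, no bound is available on what is lost by fixing it.

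The same construction works with several sinusoids, and each added frequency can only enlarge the feasibility region. The union of the regions over all finite sets of frequencies is therefore the most that this parameterization can offer. Optimizing the frequencies online would reach it, but would destroy convexity. This leads to the question of the paper: *how many frequencies, fixed offline, are almost as good as all of them?* A grid argument gives a number that depends on the system, and that grows as its resonances become sharper. It is not evident that any bound in terms of the state dimension $n$ exists.

We answer the question for controllable linear systems with bounded, symmetric polytopic constraints. We measure the loss by the dilation of the feasibility region that is needed to cover the union. In the worst case:

- Fewer than $\lceil n/2\rceil$ harmonics give no finite factor, whereas $\lceil n/2\rceil$ do.
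- A factor $1+\varepsilon$ requires $\Theta(n^{3/2}/\varepsilon)$ harmonics, and this many suffice. This holds for large $n$ and $n^{-b}\le\varepsilon\le\sqrt n$, where $b>0$ is fixed. The upper bound holds for all $n$ and all $0<\varepsilon\le\sqrt n$.

Each state is described by $n$ numbers, so one might expect $O(n)$ harmonics to give a constant factor. The additional $\sqrt n$ arises because the errors made by rounding different frequencies can accumulate in a single constraint.

The closest results on terminal sets are those of [8], where eventually periodic inputs approximate the maximal controlled invariant set as their length grows. Our proofs borrow several known ideas. The decomposition of a stationary covariance into sinusoids comes from Rantzer [9]; see also [10, Lemma 2]. Our derivative formula is inspired by model space proofs of Bernstein inequalities for rational functions [11]. The weighting of the constraints is in the spirit of Lewis [12] and of optimal experimental design [13]. The lower bound uses the set system of Nisan and Wigderson [14].

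Section II describes the class of systems, and Section III the controller. Section IV states the main results. Section V presents the rule that selects the frequencies, and Section VI concludes. The proofs are collected in the Appendix.

*Notation.* The imaginary unit is $\imath$, and $M^*$ is the conjugate transpose of $M$. We write $\|\cdot\|$ for the Euclidean or $\ell^2$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2\doteq x^*Mx$. The number of elements of a finite set $\Omega$ is $|\Omega|$.

## II. Problem formulation

We study a controllable system

$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$

With $y\doteq(x,u)$, $E_0\doteq[I\;\;0]$ and $E_1\doteq[A\;\;B]$, a trajectory is a sequence satisfying $E_0y_{k+1}=E_1y_k$. The constraints are

$$|g_i^\top y_k|\le1,\qquad i=1,\dots,n_z, \tag{2}$$

where the vectors $g_i$ span $\mathbb R^{n+m}$. Thus, the constraint set is a bounded polytope, symmetric about the origin. A free variable can be given an arbitrarily loose bound, since none of our estimates depends on the $g_i$. Asymmetric bounds are treated in Remark 2.

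The objective is to steer the system to a set-point $y_{\rm ref}$, or to the closest admissible steady state, from as large a set of initial states as possible.

## III. HMPC with several harmonics

The signal $\operatorname{Re}(\hat y e^{\imath wk})$ is a trajectory of (1) whenever the *phasor* $\hat y$ belongs to

$$\mathcal V_w\doteq\ker(E_1-e^{\imath w}E_0)\subset\mathbb C^{n+m}.$$

**Definition 1 (Admissible phasors).** For a finite set $\Omega\subset(0,\pi]$, let $\Theta(\Omega)$ be the set of families $\hat{\mathbf y}=(\hat y_w)_{w\in\Omega\cup\{0\}}$, with $\hat y_w\in\mathcal V_w$ and $\hat y_0$ real, such that

$$\sum_{w}|g_i^\top\hat y_w|\le1,\qquad i=1,\dots,n_z. \tag{3}$$

The *state* of the family is $\operatorname{Re}\sum_wE_0\hat y_w$. We denote the set of these states by $\mathcal H(\Omega)$.

Condition (3) guarantees (2) at all times for the sum of the sinusoids. By Kronecker's theorem, it is also necessary if $2\pi$ and the elements of $\Omega$ are rationally independent.

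Fix a horizon $N\ge1$, a tightening factor $\gamma\in(0,1)$, and real positive definite matrices $Q$, $T_e$, $T_h$. The artificial reference and the offset cost are

$$y^{\rm a}_j\doteq\operatorname{Re}\sum_w\hat y_we^{\imath w(j-N)},\qquad V(\hat{\mathbf y})\doteq\|\hat y_0-y_{\rm ref}\|^2_{T_e}+\sum_{w\in\Omega}\|\hat y_w\|_{T_h}^2 .$$

At state $x$, the controller applies the first input of the solution of

$$
\begin{aligned}
\min_{y_0,\dots,y_{N-1},\,\hat{\mathbf y}}\quad&\sum_{j=0}^{N-1}\|y_j-y_j^{\rm a}\|_Q^2+V(\hat{\mathbf y})\\
\text{s.t.}\quad&y_0,\dots,y_{N-1}\text{ satisfy (1) and (2)},\\
&E_0y_0=x,\qquad E_1y_{N-1}=E_0y_N^{\rm a},\qquad \hat{\mathbf y}\in\gamma\,\Theta(\Omega).
\end{aligned}\tag{4}
$$

This is a second order cone program whose size is linear in $|\Omega|$. For $\Omega=\{w\}$ it is the formulation of [1], with $\hat y_w=(x_c-\imath x_s,\;u_c-\imath u_s)$.

The feasibility region of (4), denoted by $\mathcal X_N(\Omega)$, consists of the states that can reach $\gamma\mathcal H(\Omega)$ in $N$ admissible steps. It contains $\gamma\mathcal H(\Omega)$, because the prediction can follow the artificial reference. The next theorem, a routine extension of [1, Theorems 1 and 3], shows that this region is the domain of attraction.

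**Theorem 1 (Feasibility and stability).** *Let $N$ be at least the controllability index of (1). For every initial state in $\mathcal X_N(\Omega)$, problem (4) remains feasible and (2) is satisfied. The minimizer of $V$ over $\gamma\Theta(\Omega)$ is a steady state $(x^\circ,u^\circ)$, and $x^\circ$ is asymptotically stable with domain of attraction $\mathcal X_N(\Omega)$.*

*Proof.* See Appendix B.

## IV. The number of harmonics

This section compares $K$ fixed frequencies with the union

$$\mathcal X_N^{\rm all}\doteq\bigcup_{\Omega\text{ finite}}\mathcal X_N(\Omega).$$

**Definition 2 (Worst-case loss).** The *loss* of $\Omega$ is the infimum of the numbers $\kappa\ge1$ such that $\mathcal X_N^{\rm all}\subseteq\kappa\,\mathcal X_N(\Omega)$. The *worst-case loss* $\kappa_N(n,K)$ is obtained by taking the infimum of the loss over $|\Omega|\le K$, and then the supremum over all systems (1)–(2) with $n$ states.

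The frequencies may thus be tuned to the system, but not to its current state. The following results hold for every $N\ge1$ and $\gamma\in(0,1)$.

**Theorem 2 (Upper bound).** *For every system (1)–(2) and every $K\ge\lceil n/2\rceil$, there is a set $\Omega$ with $|\Omega|\le K$, independent of $N$ and $\gamma$, such that*

$$\mathcal X_N^{\rm all}\subseteq(1+\varepsilon)\,\mathcal X_N(\Omega),\qquad\varepsilon=\frac{14\,n^{3/2}}{2(K-\lceil n/2\rceil)+1}.$$

*In particular, $\kappa_N(n,K)\le1+14n^{3/2}/K$ for $K\ge n$.*

*Proof.* See Appendix C.

**Theorem 3 (Lower bounds).** *The following hold even if only single-input systems are considered.*

*(i) If $K<\lceil n/2\rceil$, then $\kappa_N(n,K)=\infty$.*

*(ii) Let $r\ge1$ be an integer, $n\ge100r^2$, and $1\le K\le\frac18(n/25)^{1+r/2}$. Then*

$$\kappa_N(n,K)\ge1+\frac{n^{3/2}}{8000\,rK}.$$

*Proof.* See Appendix D.

**Corollary 1.** *For every $b>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $n^{-b}\le\varepsilon\le\sqrt n$, then the smallest $K$ with $\kappa_N(n,K)\le1+\varepsilon$ satisfies*

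$$c\,\frac{n^{3/2}}{\varepsilon}\le K\le\Big\lceil14\,\frac{n^{3/2}}{\varepsilon}\Big\rceil .$$

*Proof.* The upper bound follows from Theorem 2. For the lower bound, take an integer $r>2b+1$ and $c=1/(8000r)$. For large $n$, every $K$ with $1\le K<cn^{3/2}/\varepsilon$ is covered by Theorem 3(ii), and $K=0$ by Theorem 3(i). ∎

**Example 1.** One axis of the linearized ball and plate system of [1] is a chain of four integrators. Bound all its states and its input, and discretize it with a zero order hold and sample time $h$.

Each $\mathcal V_w$ has dimension one, so $\mathcal H(\{w\})$ lies in a hyperplane of $\mathbb R^4$. The state moves by $O(h)$ per step. Hence $\mathcal X_N(\{w\})$ lies within $O(Nh)$ of that hyperplane. In contrast, $\mathcal H(\{h,2h\})$ contains a fixed ball for all small $h$. Indeed, its state phasors tend to those of the continuous-time system at frequencies $1$ and $2$, whose real and imaginary parts span $\mathbb R^4$.

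The loss of one harmonic is therefore at least of order $1/(Nh)$, however $w$ is tuned. With $K\ge2$ suitable harmonics, Theorem 2 bounds the loss by $1+112/(2K-3)$ for all $h$ and $N$.

## V. Selection of the frequencies

The frequencies of Theorem 2 have two roles. Most of them form a grid to which any other frequency can be rounded. The remaining $\lceil n/2\rceil$ correct the state exactly after the rounding.

### A. Ingredients

Take weights $d_i>0$ with $\sum_id_i=1$. Change the coordinates of $y$, transforming $E_0$, $E_1$ and $g_i$ accordingly, so that

$$\sum_id_i\,g_ig_i^\top=I. \tag{5}$$

Let $P(w)$ be the orthogonal projector onto $\mathcal V_w$. By controllability, $R\doteq E_1-e^{\imath w}E_0$ has full row rank, so $P=I-R^*(RR^*)^{-1}R$ is real analytic. Its Fourier coefficients, defined by $P(w)=\sum_{t\in\mathbb Z}P_te^{-\imath wt}$, are real, decay exponentially, and satisfy $P_{-t}=P_t^\top$.

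Property 2 in Appendix A shows that $E_0P_0E_0^\top\succ0$. Change the state coordinates so that this matrix is $I$. Both changes of coordinates are made with symmetric square roots. Define

$$\Xi_t\doteq P_tE_0^\top,\qquad G_+(w)\doteq\sum_{t\ge0}\Xi_te^{-\imath wt},\qquad G_-(w)\doteq\sum_{t<0}\Xi_te^{-\imath wt}.$$

We use two real orthonormal bases. By Property 2, each has at most $2n$ elements.

- The matrices $Y_l$ are a basis of $\mathcal Y\doteq\operatorname{span}\{\Xi_t^\top:t\in\mathbb Z\}$, for the Frobenius inner product.
- The sequences $b_k\in\ell^2(\mathbb Z)$ consist of a basis of the span of the scalar entries of $(\Xi_t)_{t\ge0}$, together with one for $(\Xi_t)_{t<0}$, all extended by zero.

With $\hat b_k(w)\doteq\sum_tb_{k,t}e^{-\imath wt}$, set

$$\rho(w)\doteq\Big(\sum_k|\hat b_k(w)|^2\Big)^{1/2}\Big(\|G_+(w)\|_F^2+\|G_-(w)\|_F^2\Big)^{1/2},$$

$$\Sigma\doteq\sum_{t,l}\Xi_tY_lY_l^\top\Xi_t^\top,\qquad\mu\doteq\max_ig_i^\top\Sigma g_i .$$

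### B. The rule

Let $J\doteq K-\lceil n/2\rceil$, $s(w)\doteq\int_0^w\rho$, and $\delta\doteq s(\pi)/(2J+1)$. The set $\Omega$ consists of:

1. points $w_1,\dots,w_J\in(0,\pi]$ with $s(w_k)=2k\delta$;
2. the at most $\lceil n/2\rceil$ frequencies that Property 1 in Appendix A associates with $\Sigma$.

**Proposition 1.** *For any positive weights, $\delta\le\sqrt2\,\pi n/(2J+1)$. Moreover, for every finite $\Omega'$ and every $\hat{\mathbf y}\in\Theta(\Omega')$, there is a family of phasors $\hat{\mathbf y}'$ on $\Omega\cup\{0\}$, with $\hat y_0'$ real, that has the same state and satisfies*

$$\sum_w|g_i^\top\hat y'_w|\le\sum_w|g_i^\top\hat y_w|+2\delta\sqrt\mu,\qquad i=1,\dots,n_z. \tag{6}$$

**Lemma 1.** *There are positive weights for which $\mu\le9n/4$.*

*Proof of Proposition 1 and Lemma 1.* See Appendix C.

**Remark 1.** The proof of Lemma 1 does not give an efficient algorithm. However, for any weights, the computable number $1+2\delta\sqrt\mu$ bounds the loss. One explicit choice is to maximize $\log\det\sum_id_ig_ig_i^\top$ and average the result with the uniform weights. Then $\|g_i\|^2\le2(n+m)$ in the coordinates (5), by [13]. Since $\operatorname{tr}\Sigma\le2n$, we get $\mu\le4n(n+m)$. This costs a factor $O(\sqrt{n+m})$ in $\varepsilon$.

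**Remark 2.** After scaling, the general box constraints of [1] read $|g_i^\top y-\bar z_i|\le1$. The term $|g_i^\top\hat y_0|$ in (3) then becomes $|g_i^\top\hat y_0-\bar z_i|$. Apply Proposition 1 to the oscillating part of a family, and add its constant part back. This shows that $\Omega$ produces every terminal state of every $\Omega'$, once each bound is widened by the $\varepsilon$ of Theorem 2.

## VI. Conclusions

For controllable linear systems with bounded, symmetric polytopic constraints, a number of fixed harmonics that is polynomial in $n$ nearly achieves the domain of attraction of all harmonics together. For large $n$, and $K$ between $n$ and any fixed power of $n$, the worst-case loss is $1+\Theta(n^{3/2}/K)$. With fewer than $\lceil n/2\rceil$ harmonics it is infinite.

These are worst-case statements, and the constants have not been optimized. They compare harmonic terminal sets with each other, not with the maximal controlled invariant set. We leave open the efficient computation of the weights of Lemma 1, and the order of the loss when $K$ is close to $\lceil n/2\rceil$.

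## Appendix

### A. Auxiliary properties

Property 1 follows the argument of [9], [10], with an added count of the frequencies.

**Property 1.** *Let $\Sigma\succeq0$ be real, with $E_0\Sigma E_0^\top=E_1\Sigma E_1^\top=W\succ0$. There is a set of at most $\lceil n/2\rceil$ frequencies in $(0,\pi]$ with the following property. Every $x\in\mathbb R^n$ is the state of a family of phasors on these frequencies and $0$ such that*

$$\sum_w|a^\top\hat y_w|\le\|x\|_{W^{-1}}\|a\|_\Sigma\qquad\text{for all real }a.$$

*Proof.* Let $L=\Sigma^{1/2}$ and $M_j=W^{-1/2}E_jL$ for $j=0,1$. Both matrices have $n$ orthonormal rows. Matching these rows one at a time by Householder reflections gives a product $U$ of at most $n$ reflections with $M_1=M_0U$. That is, $E_1L=E_0LU$.

The real orthogonal matrix $U$ has at most $n$ eigenvalues different from $1$, and the non-real ones come in conjugate pairs. Hence, in its spectral decomposition $U=\sum_{\theta\in(-\pi,\pi]}e^{\imath\theta}\Pi_\theta$, at most $\lceil n/2\rceil$ angles lie in $(0,\pi]$.

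Let $v=M_0^\top W^{-1/2}x$, so that $E_0Lv=x$ and $\|v\|=\|x\|_{W^{-1}}$. Put $\hat y_w=2L\Pi_wv$ for $0<w<\pi$, and $\hat y_w=L\Pi_wv$ for $w\in\{0,\pi\}$. Then $\hat y_w\in\mathcal V_w$ and $\operatorname{Re}\sum_w\hat y_w=Lv$. Finally,

$$\sum_w|a^\top\hat y_w|=\sum_\theta|a^\top L\Pi_\theta v|\le\sum_\theta\|\Pi_\theta La\|\,\|\Pi_\theta v\|\le\|a\|_\Sigma\|v\|.\qquad∎$$

**Property 2.** *In the setting of Section V-A, $E_0P_0E_0^\top\succ0$. Once this matrix is normalized to $I$, the following hold.*

*(i) $E_1\Xi_t=E_0\Xi_{t+1}$, $E_0\Xi_0=I$, and $\sum_t\Xi_t^\top\Xi_t=I$.*

*(ii) $P_{a+b}=\Xi_a\Xi_{-b}^\top$ for all $a\ge0$ and $b\ge1$.*

*(iii) Each of the families $(\Xi_t)_{t\ge0}$ and $(\Xi_t)_{t<0}$ spans a space of dimension at most $n$. The same is true of their scalar entry sequences.*

*Proof.* Let $\mathcal L$ be the space of square summable trajectories indexed by $\mathbb Z$. A square summable sequence is in $\mathcal L$ if and only if its Fourier transform lies in $\mathcal V_w$ for almost every $w$. Convolution with $(P_t)$ is therefore the orthogonal projector onto $\mathcal L$. In particular, $(P_{t-s}v)_t\in\mathcal L$, and

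$$\sum_t(P_{t-s}v)^\top y_t=v^\top y_s\qquad\text{for all }y\in\mathcal L. \tag{7}$$

It follows that $c^\top E_0P_0E_0^\top c=\sum_t\|P_tE_0^\top c\|^2$. If this is zero, (7) gives $c^\top E_0y_0=0$ for all $y\in\mathcal L$. By controllability, every state occurs at time $0$ on a finitely supported trajectory, so $c=0$. This proves positive definiteness, and (i) follows.

For (ii), fix $v$ and let $x=E_0P_bv=\Xi_{-b}^\top v$. The trajectory $D_t=P_{t+b}v-\Xi_tx$ has zero state at time $0$. Hence its truncation $D^+$ to $t\ge0$ belongs to $\mathcal L$. By (7),

$$\|D^+\|^2=\sum_tD_t^\top D_t^+=v^\top D^+_{-b}-x^\top E_0D_0^+=0,$$

which is (ii).

Multiplying (ii) and its transpose by $E_0^\top$ gives

$$\Xi_{a+1}=\Xi_a(E_0\Xi_{-1})^\top\quad(a\ge0),\qquad\Xi_{-b-1}=\Xi_{-b}(E_0\Xi_1)^\top\quad(b\ge1).$$

The Cayley–Hamilton theorem gives the first claim of (iii). The second follows because row rank equals column rank. ∎

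**Property 3.** *The ingredients of Section V-A satisfy the following.*

*(i) $\int_0^\pi\rho\le\sqrt2\,\pi n$.*

*(ii) $P'(w)=\sum_{t,l}\alpha_{t,l}(w)\,\Xi_tY_l$, where the complex coefficients $\alpha(w)\in\ell^2$ are continuous in $w$ and $\|\alpha(w)\|\le\rho(w)$.*

*(iii) $E_0\Sigma E_0^\top=E_1\Sigma E_1^\top\succ0$ and $\operatorname{tr}\Sigma\le2n$.*

*Proof.* By Parseval's identity, the mean of $\sum_k|\hat b_k|^2$ over a period is at most $2n$. The mean of $\|G_+\|_F^2+\|G_-\|_F^2$ is $\sum_t\|\Xi_t\|_F^2=n$. Both functions are even, so the Cauchy–Schwarz inequality gives (i).

For (ii), note that each $t\ge1$ can be written as $a+b$, with $a\ge0$ and $b\ge1$, in exactly $t$ ways. Property 2(ii) then gives $\sum_{t\ge1}tP_te^{-\imath wt}=G_+G_-^*$. Together with $P_{-t}=P_t^\top$, this yields

$$P'=-\imath\,G_+G_-^*+\imath\,G_-G_+^*. \tag{8}$$

Let $f_t(w)=\sum_k\hat b_k(w)b_{k,t}$. Then $\|f\|^2=\sum_k|\hat b_k|^2$, and $\sum_tf_tb_{k,t}=\hat b_k$ for every $k$. The entries of each half of $(\Xi_t)$ are combinations of the $b_k$, so

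$$G_+=\sum_{t\ge0}f_t\,\Xi_t,\qquad G_-=\sum_{t<0}f_t\,\Xi_t .$$

Also, $G_\pm^*=\sum_l\beta_l^\pm Y_l$ with $\|\beta^\pm\|=\|G_\pm\|_F$. Substituting in (8) proves (ii), with $\alpha_{t,l}=-\imath f_t\beta_l^-$ for $t\ge0$ and $\alpha_{t,l}=\imath f_t\beta_l^+$ for $t<0$.

For (iii), Property 2(i) gives the equality, and also $\operatorname{tr}\Sigma=\sum_l\|Y_l\|_F^2\le2n$. The terms with $t=0$ give $E_0\Sigma E_0^\top\succeq\sum_lY_lY_l^\top$. This is positive definite because $\Xi_0^\top\in\mathcal Y$ has rank $n$. ∎

### B. Proof of Theorem 1

We follow [1], [16]. Removing the oscillating phasors preserves (3) and reduces $V$. Hence the unique minimizer $\hat{\mathbf y}^\circ$ of $V$ over $\gamma\Theta(\Omega)$ is a steady state. Let $V^\circ\doteq V(\hat{\mathbf y}^\circ)$, and let $\Psi(x)$ be the optimal value of (4) minus $V^\circ$.

For the optimal solution at $x$, write $x^{\rm a}\doteq E_0y_0^{\rm a}$, $e\doteq x-x^{\rm a}$, and $D\doteq V(\hat{\mathbf y})-V^\circ$. Strong convexity gives $D\ge\sigma\|x^{\rm a}-x^\circ\|^2$ for a constant $\sigma>0$.

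Shift the prediction by one step, append $y_N^{\rm a}$, and replace each $\hat y_w$ by $e^{\imath w}\hat y_w$. This preserves (3) and $V$, and is feasible at the successor state $x^+$. Thus (4) remains feasible, and

$$\Psi(x^+)\le\Psi(x)-\lambda_{\min}(Q)\|e\|^2 .$$

In particular, $e\to0$ in closed loop.

Since $\gamma<1$ and $N$ is at least the controllability index, a linear dead-beat correction gives constants $\beta,\delta_0>0$ with the following property. Any reference in $\gamma\Theta(\Omega)$ whose initial state is at distance $\varrho\le\delta_0$ from $x$ is feasible, with total stage cost at most $\beta\varrho^2$.

Apply this to $(1-\lambda)\hat{\mathbf y}+\lambda\hat{\mathbf y}^\circ$. As $\Theta(\Omega)$ is compact, we can fix $\lambda\in(0,1)$ with $\lambda\le\sigma/(4\beta)$ and $\lambda\|x^{\rm a}-x^\circ\|\le\delta_0/2$ at all times. Whenever $\|e\|\le\delta_0/2$,

$$D\le\Psi(x)\le2\beta\|e\|^2+2\beta\lambda^2D/\sigma+(1-\lambda)D\le2\beta\|e\|^2+(1-\lambda/2)D.$$

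Hence $D\to0$, and so $x\to x^\circ$.

Finally, $\Psi(x)\ge\lambda_{\min}(Q)\|e\|^2+\sigma\|x^{\rm a}-x^\circ\|^2$, which is at least a constant times $\|x-x^\circ\|^2$. Near $x^\circ$ we also have $\Psi(x)\le\beta\|x-x^\circ\|^2$. Since $\Psi$ does not increase, $x^\circ$ is stable. ∎

### C. Proof of the upper bound

*Proof of Proposition 1.* The bound on $\delta$ is Property 3(i).

Every $w\in[0,\pi]$ has a point $\bar w\in\{0,w_1,\dots,w_J\}$ with $|s(w)-s(\bar w)|\le\delta$. Integrating Property 3(ii) gives

$$\Delta_w\doteq P(\bar w)-P(w)=\sum_{t,l}\bar\alpha_{t,l}(w)\,\Xi_tY_l,\qquad\|\bar\alpha(w)\|\le\delta .$$

We claim that every $\hat{\mathbf y}\in\Theta(\Omega')$ satisfies

$$\sum_w|a^\top\Delta_w\hat y_w|\le\delta\,\|a\|_\Sigma\qquad\text{for all real }a. \tag{9}$$

Choose unimodular numbers $\lambda_w$ such that the left side equals $a^\top\sum_w\lambda_w\Delta_w\hat y_w$. Let $v_{t,l}\doteq\sum_w\lambda_w\bar\alpha_{t,l}(w)\hat y_w$. By (5), the triangle inequality in $\ell^2$, and (3),

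$$\sum_{t,l}\|v_{t,l}\|^2=\sum_id_i\Big\|\sum_w\lambda_w(g_i^\top\hat y_w)\,\bar\alpha(w)\Big\|^2\le\delta^2\sum_id_i\Big(\sum_w|g_i^\top\hat y_w|\Big)^2\le\delta^2 .$$

The left side of (9) equals $\sum_{t,l}a^\top\Xi_tY_lv_{t,l}$, so the claim follows from the Cauchy–Schwarz inequality.

Now replace each $\hat y_w$ by the phasor $P(\bar w)\hat y_w=\hat y_w+\Delta_w\hat y_w$, at frequency $\bar w$. By (9), each sum in (3) increases by at most $\delta\sqrt\mu$. The original state exceeds the new one by

$$x'=-\operatorname{Re}\sum_wE_0\Delta_w\hat y_w .$$

Let $W=E_0\Sigma E_0^\top$. Taking $a=E_0^\top c$ in (9) gives $|c^\top x'|\le\delta\|c\|_W$ for every $c$, that is, $\|x'\|_{W^{-1}}\le\delta$.

By Properties 3(iii) and 1, $x'$ is the state of a family on the remaining frequencies of $\Omega$ and $0$, whose sums in (3) are at most $\delta\sqrt\mu$. Add the two families, merge the phasors of equal frequency, and take the real part at frequency $0$. Merging and taking the real part preserve the state and do not increase the sums. This proves (6). ∎

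*Proof of Lemma 1.* We use the Knaster–Kuratowski–Mazurkiewicz lemma [15]. It states that closed subsets $C_1,\dots,C_{n_z}$ of the unit simplex have a common point if every $\lambda$ in the simplex belongs to some $C_i$ with $\lambda_i>0$.

Given $\lambda$, take $d_i=\frac89\lambda_i+\frac1{9n_z}$, and let $\mu_i(\lambda)\doteq g_i^\top\Sigma g_i$. By (5) and Property 3(iii), $\sum_id_i\mu_i=\operatorname{tr}\Sigma\le2n$. Thus $\sum_i\lambda_i\mu_i\le9n/4$, and the sets $C_i\doteq\{\lambda:\mu_i(\lambda)\le9n/4\}$ have the covering property.

It remains to show that they are closed. The normalized $g_i$ and $\Xi_t$ are continuous in $\lambda$. With $e_k$ the standard basis vectors of $\mathbb R^{n+m}$, the number $\mu_i$ is the sum, over $t$ and $k$, of the squared norm of the orthogonal projection of $Z_{t,k}\doteq\Xi_t^\top g_ie_k^\top$ onto $\mathcal Y$. That squared norm equals

$$\sup_Y\big(2\operatorname{tr}(Y^\top Z_{t,k})-\|Y\|_F^2\big),$$

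where $Y$ ranges over the finite linear combinations of the $\Xi_s^\top$. For fixed coefficients, this expression is continuous in $\lambda$. So $\mu_i$ is a sum of nonnegative lower semicontinuous functions, and $C_i$ is closed. ∎

*Proof of Theorem 2.* With the weights of Lemma 1,

$$2\delta\sqrt\mu\le\frac{3\sqrt2\,\pi\,n^{3/2}}{2J+1}\le\varepsilon .$$

Proposition 1 gives $\mathcal H(\Omega')\subseteq(1+\varepsilon)\mathcal H(\Omega)$ for every finite $\Omega'$. If an admissible prediction ends in $\gamma\mathcal H(\Omega')$, dividing it by $1+\varepsilon$ gives an admissible prediction that ends in $\gamma\mathcal H(\Omega)$. Finally, $2J+1\ge K$ when $K\ge n$. ∎

### D. Proof of the lower bounds

*Proof of Theorem 3(i).* Let $A_0e_j=e_{j+1}$ for $j<n$, and $A_0e_n=-e_1$. For $0<h<1/n$, take $A=(1-h)A_0$ and $B=he_1$, with constraints $|u|\le1$ and $\|x\|_\infty\le1$. This system is controllable.

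The orthogonal matrix $A_0$ has the eigenvalues $e^{\imath\theta}$ with $\theta=(2l-1)\pi/n$, for $l=1,\dots,\lceil n/2\rceil$. If $|\Omega|<\lceil n/2\rceil$, one such $\theta$ is at distance at least $\pi/n$ from $\Omega\cup\{0\}$. Let $\lambda=e^{\imath\theta}$ and $v^\top=(1,\lambda,\dots,\lambda^{n-1})$. Then

$$v^\top x^+=(1-h)\lambda\,v^\top x+hu .$$

For $w\in\Omega\cup\{0\}$, we have $|e^{\pm\imath w}-(1-h)\lambda|\ge2/n-h\ge1/n$. Hence $|v^\top x|\le nh$ on $\mathcal H(\Omega)$, and

$$|v^\top x|\le(1-h)^{-N}(n+N)h\qquad\text{on }\mathcal X_N(\Omega).$$

On the other hand, the phasor at frequency $\theta$ with unit input has state part $X=(\lambda I-A)^{-1}B$. It satisfies $\|X\|\le1$ and $|v^\top X|=1$. So $\operatorname{Re}X$ and $\operatorname{Im}X$ belong to $\mathcal H(\{\theta\})$, and one of them has $|v^\top x|\ge1/2$. Thus $\mathcal X_N^{\rm all}$ contains a state with $|v^\top x|\ge\gamma/2$. As $h\to0$, the loss tends to infinity uniformly in $\Omega$. ∎

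*Proof of Theorem 3(ii).* By Bertrand's postulate, there is a prime $q$ with $4q^2\le n-2$ and $q\ge\sqrt n/5$. The assumptions give $q\ge2r$ and $K\le q^{r+2}/8$. We construct $q^2$ narrow frequency bands, and many states that each use $q$ of them.

**Step 1: the bands.** Number the points of $\mathbb F_q^2$ as $k=1,\dots,q^2$. Let $\mathcal G$ be the set of graphs of the $q^{r+1}$ polynomials over $\mathbb F_q$ of degree at most $r$. Two graphs share at most $r$ points, and each point lies on $q^r$ graphs.

Fix $r$ abscissas. Split each $S\in\mathcal G$ into the $r$ points $S^0$ above these abscissas and the other $q-r$ points $S^1$. For each $k$, assign the numbers $1/q^r,2/q^r,\dots,1$ bijectively to the graphs through $k$. Call these numbers $\tau_{S,k}$.

Let $\varrho\doteq q^2/(16K)$ and $0<\eta<1/(2+2\varrho)$. For $\xi\ge0$, define

$$\tau_k(\xi)\doteq\frac{\xi-k}{\eta},\qquad\psi_k\doteq\frac1{1+\tau_k^2},\qquad\phi_S\doteq\frac1r\Big(\sum_{k\in S^0}\psi_k+\sum_{k\in S^1}(\tau_k-\tau_{S,k})\,\psi_k\Big).$$

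For each $\xi$, choose a nearest index $k$. For every other index, $|\tau_k|\ge1/(2\eta)$, so $\psi_k$ and $\tau_k\psi_k$ are $O(\eta)$. Throughout the proof, the constants in $O(\eta)$ depend only on $q$ and $r$.

**Step 2: the system.** For $\nu=(\nu_0,\dots,\nu_n)$, let $D_0\nu$ omit the last entry and $D_1\nu$ the first. Given $h>0$, set

$$x=(D_0-hD_1)\nu,\qquad u=\nu_n,\qquad x^+=(D_0+hD_1)\nu .$$

The map $\nu\mapsto(x,u)$ is invertible, so this defines a single-input system (1). It is controllable, because $(1-\lambda)D_0+h(1+\lambda)D_1$ has rank $n$ for every $\lambda\in\mathbb C$.

Let $\Lambda\doteq\prod_k(1+\tau_k^2)$, a polynomial in $\xi$ of degree $2q^2$. For $w<\pi$, put $\omega=\tan(w/2)/h$ and $\xi=\omega^2$. The phasors at frequency $w$ satisfy $D_1\nu=\imath\omega D_0\nu$. Their state parts are

$$X=\frac{\zeta}{\Lambda(\xi)}\big(1,\imath\omega,\dots,(\imath\omega)^{n-1}\big),\qquad\zeta\in\mathbb C,$$

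and $|\nu_0|\le|\zeta|$. At $w=\pi$, only the last entry of $X$ can be nonzero.

Let $\phi$ be any real combination of $1$, the $\psi_k$ and the $\tau_k\psi_k$. Then $\Lambda\phi$ is a polynomial of degree at most $4q^2\le n-2$ in $\omega$, with only even powers. Hence there is a real vector $c[\phi]$, independent of $h$, such that

$$c[\phi]^\top X=\zeta\,\phi(\xi)\quad(w<\pi),\qquad c[\phi]^\top X=0\quad(w=\pi).$$

We impose the constraints

$$|c[\phi_S]^\top x|\le1\quad(S\in\mathcal G),\qquad|c[1]^\top x|\le2q,\qquad\|\nu\|_\infty\le R_0\doteq2q(q^2+1)^{n/2}.$$

They are of the form (2), and they imply $\|x^+-x\|_\infty\le2hR_0$.

**Step 3: states available with all frequencies.** For $S\in\mathcal G$, take one phasor for each $k\in S$, with $\xi=k+\eta\tau_{S,k}$ and $\zeta=1+\tau_{S,k}^2$. Let $x_S$ be the state of this family.

The last two constraints hold in the form (3), since $\sum\zeta\le2q$ and $\xi\le q^2+1$. For $\phi_S$, the sum in (3) is $1+O(\eta)$: each point of $S^0$ contributes $1/r$, and the main terms vanish on $S^1$. For $\phi_{S'}$ with $S'\ne S$, at most $r$ points give a main term, each at most $1/r$. Therefore,

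$$\gamma\,x_S/(1+O(\eta))\in\mathcal X_N^{\rm all}. \tag{10}$$

**Step 4: a state that $\Omega$ misses.** Let $|\Omega|\le K$. A pair $(S,k)$ with $k\in S^1$ is *hit* if some $w\in\Omega\setminus\{\pi\}$ satisfies $|\tau_k(\xi)-\tau_{S,k}|<\varrho$. The frequency $0$ never satisfies this inequality.

By the choice of $\eta$, a frequency can only hit pairs whose $k$ is its nearest index. It therefore hits at most $2\varrho q^r+1$ pairs. In total, at most $q^{r+2}/8+K\le q^{r+2}/4$ pairs are hit, out of $(q-r)q^{r+1}\ge q^{r+2}/2$. Consequently, some $S$ has a set $\mathcal M\subseteq S^1$ of at least $q/4$ points that are not hit. Define

$$\phi\doteq\frac1r\Big(\sum_{k\in S^0}\psi_k+\varrho\sum_{k\in\mathcal M}\psi_k\Big).$$

Comparing the terms of the nearest index shows that $|\phi(\xi)|\le|\phi_S(\xi)|+O(\eta)$ at every frequency of $\Omega\cup\{0\}$ below $\pi$. Every family in $\Theta(\Omega)$ satisfies $\sum|\zeta|\,|\phi_S(\xi)|\le1$ and $\sum|\zeta|\le2q$. Hence $|c[\phi]^\top x|\le1+O(\eta)$ on $\mathcal H(\Omega)$, and

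$$|c[\phi]^\top x|\le\gamma\,(1+O(\eta))+2NhR_0\|c[\phi]\|_1\qquad\text{on }\mathcal X_N(\Omega). \tag{11}$$

In contrast,

$$c[\phi]^\top x_S=1+\frac{\varrho\,|\mathcal M|}{r}+O(\eta)\ge1+\frac{q^3}{64\,rK}-O(\eta). \tag{12}$$

As $\Omega$ varies, $c[\phi]$ ranges over a finite set that does not depend on $h$. We may therefore let $h\to0$, and then $\eta\to0$, uniformly in $\Omega$. Combining (10), (11) and (12) gives

$$\kappa_N(n,K)\ge1+\frac{q^3}{64\,rK}\ge1+\frac{n^{3/2}}{8000\,rK}.\qquad∎$$
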